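# Learning via Queries in Decidable Extensions of $[+,<]$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Gasarch, Pleszkoch and Solovay showed that first-order queries in $[+,<]$ do not suffice to infer all recursive functions. We prove the same for every decidable extension of $[+,<]$ that defines no function with $f(n)/n\to\infty$, whatever its extra symbols are. We also prove it for every decidable language containing $<$ whose definable sets can be spread out as fast as its definable functions grow. Both results rest on a decidability theorem: each such language has a perfect family of sets about which a single algorithm answers all queries. The main tool is a definable analogue of the restriction method of circuit complexity.

## 1) Introduction

This paper concerns the limits of query inductive inference, and a related problem in logic: adding a new predicate to a decidable structure while keeping control of its theory.

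A *language* $L$ is a recursive list of symbols interpreted on $\mathbb N$, together with a constant for each number. A query inference machine (QIM), as defined by Gasarch and Smith [10], asks first-order questions about an unknown recursive function. The questions use $L$ and a symbol $\mathcal F$ for the function, or a predicate $\mathcal A$ if the target is a set. The machine receives true answers and outputs guesses. It *infers* the target if its guesses converge to a program for it.

The classes that one QIM can infer form $\mathrm{QEX}[L]$. We write $REC$ and $RECSET$ for the classes of all recursive functions and all recursive sets. We call $L$ *decidable* if its true sentences, with constants but without $\mathcal F$ or $\mathcal A$, form a recursive set.

In [10] it is shown that $REC\in\mathrm{QEX}[+,\times]$ and $REC\notin\mathrm{QEX}[S,<]$. The main theorem of Gasarch, Pleszkoch and Solovay [9] is $REC\notin\mathrm{QEX}[+,<]$. They conjectured that a suitable decidability assumption on $L$ should be enough for this conclusion. Gasarch and Hird [8] extended the theorem to $[+,<,\mathrm{POW}_a]$, where $\mathrm{POW}_a$ holds of the powers of $a$, by a reduction to $\omega$-automata. Stephan [19] treated the basic languages in the presence of oracles.

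These proofs need a detailed description of the definable sets, supplied by quantifier elimination or by automata. We replace that description by decidability and a condition on growth. Say that $L$ *has thin sets* if, for every definable function $g$, some infinite definable set has boundedly many points in the intervals $[u,g(u)]$. Our results are as follows.

- (Section 2) Let $L$ be decidable, contain $<$, and have thin sets. Then every $X\subseteq\mathbb N$ can be coded into a set $A_X$ so that one algorithm answers each query about $A_X$ from finitely many bits of $X$.
- (Section 3) For every such $L$, $RECSET\notin\mathrm{QEX}[L]$. This remains true for finite teams of behaviorally correct learners with boundedly many anomalies, and for single learners with any oracle that is not high.
- (Section 4) The same conclusions hold for **every decidable extension of $[+,<]$ that defines no function $f$ with $f(n)/n\to\infty$**. The languages $[+,<]$ and $[+,<,\mathrm{POW}_a]$ are special cases.

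For all these languages we also solve the selection problem raised in Section 6 of [9]. We do not settle the conjecture for all decidable languages containing $<$. Section 5 describes what is left.

The closest work in logic is Soprunov's. He used forcing to expand decidable structures that have a definable branching order [16]. He also proved a dichotomy for trees definable in decidable expansions of $(\mathbb N,<)$ [17]. That dichotomy is our Lemma 2, and we include a version of his proof. His preprint [18] states that every decidable expansion of $(\mathbb N,<)$ has a proper decidable expansion. A single expansion is no obstacle to learning, since a learner can have one program built in. We need a uniformly decidable perfect family, and we do not use [18].

The main new steps are Lemmas 5 and 6. The idea behind Lemma 6 is to fix most of a set so that a formula depends on only a few of the remaining bits. It comes from Furst, Saxe and Sipser [7] and Ajtai [2]. Their restrictions are random, whereas ours must be definable and must handle infinitely many parameter values at once.

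## 2) Decidability Results

Throughout this section $L$ is decidable and contains $<$.

**Notation:** An *$L$-formula* does not contain $\mathcal A$, and *definable* means definable by an $L$-formula. A *query formula* may contain $\mathcal A$, and a *query* is a query formula with no free variables. We identify sets with their characteristic functions. The letter $x$ denotes a tuple of numbers. A *definable family* is a family of sets $B_x=\{y:\theta(x,y)\}$ given by one $L$-formula $\theta$.

Definable objects are presented to algorithms by formulas. Suppose we know that there are definable objects and numbers with some property, and that for each candidate the property is expressed by an $L$-sentence. Then we can find such objects by search, because $L$ is decidable. We use this repeatedly.

**Definition:** A *gauge* is a definable nondecreasing function $g$ with $g(u)>u$ for all $u$. A *$g$-gap* of a set $B$ is a pair $u<v$ of consecutive elements of $B$ with $v>g(u)$. The set $B$ is *$g$-sparse* if every pair of consecutive elements is a $g$-gap. It is *$g$-thin* if $|B\cap[u,g(u)]|$ is bounded as $u$ varies.

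Every definable unary function is bounded by a gauge. Thus $L$ has thin sets iff for every gauge $g$ there is an infinite definable $g$-thin set. A set is $g$-sparse iff it has at most one point in each interval $[u,g(u)]$.

**Definition:** A *decidable coding* for $L$ consists of a set $A_X\subseteq\mathbb N$ for each $X\subseteq\mathbb N$, and a recursive sequence of pairwise disjoint finite sets $I_0,I_1,\ldots$ given by lists of their elements, such that:

1) $i\in X$ iff $A_X\cap I_i\neq\emptyset$.
2) From a query $q$ one can compute a number $n$ and a table that gives, for every $X$, the truth value of $q$ on $A_X$ as a function of $X(0),\ldots,X(n-1)$.

**Theorem 1.** If $L$ has thin sets, then $L$ has a decidable coding.

The proof splits into three cases. If a suitable tree is definable, we build generic paths through it. If not, the members of each definable family have boundedly many long gaps. In that situation either there are enough sparse sets for a restriction argument, or some infinite definable set carries no structure except its order.

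**Definition:** For finite nonempty sets, $t$ *extends* $s$ if $t\cap[0,\max s]=s$. A *child* of $s$ is an extension with one more element. A *definable tree* is a collection $T=\{B_x:x\in W\}$ of finite nonempty sets, called *nodes*, that is closed under nonempty initial segments, where $W$ and the family $B_x$ are definable. It is *branching* if it is nonempty and every node has an extension with infinitely many children in $T$.

We quantify over nodes by quantifying over their parameters $x$.

**Definition:** $L$ has the *gap property* if for every definable family $B_x$ there are a number $k$ and a gauge $g$ such that no $B_x$ has more than $k$ $g$-gaps.

**Lemma 2** (Soprunov [17])**.** If $L$ has no definable branching tree, then $L$ has the gap property.

**Proof:** Given $B_x$, let $T^0=\{B_x\cap[0,u]:u\in B_x\}$. Let $T^{n+1}$ consist of the nodes of $T^n$ that have an extension with infinitely many children in $T^n$. Each $T^n$ is a definable tree. The *rank* of a node is the largest $n$ for which it lies in $T^n$, or $\infty$ if it lies in all of them. Rank does not increase under extension, and a node of finite rank has only finitely many children of the same rank.

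Suppose $T^k=\emptyset$ for some $k$. Then rank is definable. Let $g(u)$ be the maximum of $u+1$ and of all $v$ such that some node $s\subseteq[0,u]$ has a child $s\cup\{v\}$ of the same rank. This is a gauge. The rank of the initial segments of $B_x$ drops at each $g$-gap, so there are at most $k$ such gaps.

Suppose instead that no $T^n$ is empty. Since no $T^n$ is branching, $T^n\neq T^{n+1}$ for all $n$, so every finite rank occurs. We show that this contradicts decidability.

Call every node *$0$-ready*, and call a node *$(n+1)$-ready* if it has infinitely many children in $T^n$. An $n$-ready node has rank at least $n$, and every node of rank at least $n$ has an $n$-ready extension. Hence:

$(\star)$ An $(n+1)$-ready node has an $n$-ready proper extension whose new elements all exceed any prescribed number.

Fix $N\ge1$. For each $n\le N$ choose an $n$-ready node $s_n$ of rank exactly $n$. Choose a nondecreasing function $h$, not necessarily definable, with $h(u)>u$ and with the following properties for every node $t\subseteq[0,u)$.

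a) If $t$ has finite rank, all its children of the same rank are contained in $[0,h(u))$.

b) If $n<N$ and $t$ is $(n+1)$-ready, then $t$ has an $n$-ready proper extension whose new elements lie in $[u,h(u))$.

Start with two copies $p,p'$ of an $(N+1)$-ready node. Using $(\star)$, extend them alternately, $p$ a total of $N+1$ times and $p'$ a total of $N$ times. Each time, put the new elements above $h(u)$, where $u$ is the largest number so far in $p$, $p'$ or any $s_n$. Let $a_i$ and $b_i$ be the least elements added in the $i$th extensions of $p$ and $p'$. Then $b_i\ge h(a_i)$ and $a_{i+1}\ge h(b_i)$.

Put $Z=\bigcup_{i=1}^N[a_i,b_i)$, and call the $N$ intervals $[b_i,a_{i+1})$ *cells*. A number $y\in[a_1,a_{N+1})$ is in $Z$ iff the largest element of $p\cup p'$ not exceeding $y$ is in $p$. So $Z$ and the cells are defined from the parameters $p,p',a_1,a_{N+1}$ by formulas independent of $N$.

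For a node $t$ disjoint from $Z$, let $Y(t)$ be the set of cells that $t$ meets. For any node $s$, let $\mathcal Y(s)$ be the collection of all $Y(t)$ with $t$ extending $s$ and disjoint from $Z$. We claim that $\mathcal Y(s_n)$ consists of exactly the sets of at most $n$ cells.

Every such set is obtained by applying (b) at the left ends of its cells in increasing order. Conversely, suppose that $t$ extends $s_n$ and avoids $Z$, and that $v$ is its least element in the $i$th cell. Then $t\cap[0,v)\subseteq[0,a_i)$ and $v\geq h(a_i)$, so by (a) adding $v$ lowers the rank. This happens at most $n$ times, which proves the claim.

In particular every set of cells is some $Y(t)$, so we can quantify over sets of cells. Call $s$ *symmetric* if $\mathcal Y(s)$ is closed under exchanging one cell of a member for a cell outside that member. This is a first-order condition. It implies that membership in $\mathcal Y(s)$ depends only on size, and each $s_n$ satisfies it. Therefore $|Y|=|Y'|$ iff $Y$ and $Y'$ belong to $\mathcal Y(s)$ for the same symmetric $s$.

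Number the cells $1,\ldots,N$. Then $i+j=l$ iff $|[1,j]|=|(i,l]|$. Also $ij=l$ iff some set of size $j$ has minimum $i$, maximum $l$, and all consecutive differences equal to $i$. So fixed formulas define the graphs of $+$ and $\times$ on $\{1,\ldots,N\}$.

For arbitrary values of the parameters, our formulas still define a finite ordered set of cells with two ternary relations. One formula says that these relations obey the recursion equations for $+$ and $\times$. By quantifying over the parameters, we could therefore decide whether a given sentence holds in some finite initial segment of arithmetic. This would solve the halting problem. $\boxtimes$

The next lemma uses arithmetic forcing [6], in the manner of [16].

**Lemma 3.** If $L$ has a definable branching tree $T$, then $L$ has a decidable coding.

**Proof:** Write queries using $\neg,\vee,\exists$. Define forcing for $s\in T$ as follows.

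- $s$ forces an atomic $L$-sentence iff it is true.
- $s$ forces $\mathcal A(\tau)$ iff the value of the term $\tau$ is in $s$.
- $s$ forces a disjunction iff it forces a disjunct.
- $s$ forces $\exists y\,\varphi(y)$ iff it forces $\varphi(n)$ for some $n$.
- $s$ forces $\neg q$ iff no extension of $s$ in $T$ forces $q$.

For each query formula, these clauses effectively give an $L$-formula that defines forcing. So forcing is decidable. It is preserved under extension, and each node has an extension that forces $q$ or $\neg q$.

Suppose a chain of nodes forces $q$ or $\neg q$ for every query $q$. Then its union satisfies exactly the queries forced along the chain. This follows by induction on queries. The step for $\exists$ uses the constants, and the step for $\neg$ uses the fact that exactly one of $q,\neg q$ is forced along the chain.

List the queries as $q_0,q_1,\ldots$. We choose a node $s_\sigma$ for each binary string $\sigma$, starting with any node for the empty string.

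At stage $i$, extend each $s_\sigma$ with $|\sigma|=i$ to a node $t_\sigma$ that forces $q_i$ or $\neg q_i$ and has infinitely many children. Let $l$ exceed every element of these nodes and of $I_0,\ldots,I_{i-1}$. For each $\sigma$ choose a child $s_{\sigma1}=t_\sigma\cup\{v_\sigma\}$ with $v_\sigma\ge l$, and put $I_i=[l,\max_\sigma v_\sigma]$. Then choose a child $s_{\sigma0}$ of $t_\sigma$ whose new element lies beyond $I_i$.

Let $A_X$ be the union of the $s_\sigma$ along $X$. It meets $I_i$ iff $i\in X$. The truth value of $q_i$ on $A_X$ is the one forced by $t_\sigma$, where $\sigma$ consists of the first $i$ bits of $X$. $\boxtimes$

**Note:** Let $V_2(n)$ be the largest power of $2$ dividing $n$. Büchi arithmetic $[+,<,V_2]$ is decidable and defines the binary digits of a number [3]. So the finite nonempty sets of powers of $2$ form a definable branching tree. It follows that Büchi arithmetic has a decidable coding, and hence so do $[+,<]$ and $[<]$.

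**Definition:** An infinite definable set $D$ is *minimal* if each of its definable subsets is finite or cofinite in $D$. We say that $L$ *has sparse sets* if, for every gauge $g$, every infinite definable set has an infinite definable $g$-sparse subset.

**Lemma 4.** Suppose $L$ has thin sets.

1) For every gauge $g$, every infinite definable set $D$ has an infinite definable $g$-thin subset.
2) Either there is a minimal set, or $L$ has sparse sets.

**Proof:** Let $P$ be infinite and definable, with at most $c$ points in each $[u,g(u)]$. Send each $p\in P$ to the least element of $D$ that is at least $p$, and let $D'$ be the image. If $d<d'$ are in $D'$, then $P$ meets $(d,d']$. So $D'$ has at most $c+1$ points in each $[u,g(u)]$. This proves (1).

Suppose there is no minimal set. Split $D'$ into two infinite definable parts, and keep those elements of the first part whose successor in $D'$ is in the second. The result is infinite and contains no two consecutive elements of $D'$. This operation turns a thinness bound $b$ into $\lceil b/2\rceil$. Repeating it brings the bound down to $1$, which gives a $g$-sparse set. $\boxtimes$

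The next lemma says that, inside a suitable definable set, a definable function has only boundedly many values that lie far above their arguments. The bound does not depend on the parameters.

**Lemma 5.** Suppose $L$ has thin sets and the gap property. Let $h_1(x,y),\ldots,h_r(x,y)$ be definable functions and let $D$ be an infinite definable set. There are an infinite definable $D'\subseteq D$, a gauge $G$ and a number $K$ such that, for every $x$, the set
$$C_x=\{v\in D': v=h_j(x,y)\text{ and }v>G(y)\text{ for some }j,y\}$$
has at most $K$ elements.

**Proof:** Shrinking $D'$ and increasing $G$ preserve the conclusion. So it suffices to treat one function $h$.

*Claim:* Let $B_x$ be a definable family and $n(x,v)$ a definable function such that $|B_x\cap[0,v]|\le n(x,v)+1$ for all $v\in B_x$. Then there are a number $k$ and a gauge $G$ such that each set $\{v\in B_x:v>G(n(x,v))\}$ is covered by $k+1$ intervals of the form $[c,G(c)]$.

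To prove the claim, take $k,g$ from the gap property. The $g$-gaps cut $B_x$ into at most $k+1$ pieces. Let $c(x,v)$ be the least element of the piece containing $v$. Define $G(u)$ as the maximum of $u+1$ and of all $v$ such that, for some $x$,
$$v\in B_x,\qquad n(x,v)\le u,\qquad c(x,v)\le u.$$
Such a $v$ is reached from $c(x,v)$ in at most $u$ steps within a piece, so it is at most the $u$-fold iterate $g^u(u)$. The maximum therefore exists. The definition of $G$ does not mention iteration, so $G$ is a gauge.

For $v\in B_x$ we have $v\le G(\max(n(x,v),c(x,v)))$. If $v>G(n(x,v))$, it follows that $c(x,v)\le v\le G(c(x,v))$. This proves the claim.

Apply the claim to $B_{x,u}=\{h(x,y):y\le u\}$ with $n=u$, obtaining a gauge $G_1$. Let $D_1\subseteq D$ be infinite, definable and $G_1$-thin. Then there is a $K_1$ such that, for all $x$ and $u$,
$$|\{v\in D_1\cap B_{x,u}:v>G_1(u)\}|\le K_1. \tag{1}$$

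For $v$ in the range of $h(x,\cdot)$, let $b_x(v)$ be the least $y$ with $h(x,y)=v$. The map $b_x$ is injective. Let $R_x$ be the set of $v\in D_1$ in this range with $v>G_1(b_x(v))$. For $v\in R_x$ put
$$d_x(v)=|\{v'\in R_x: v'>v\text{ and }b_x(v')<b_x(v)\}|.$$
By (1) with $u=b_x(v)$, we have $d_x(v)\le K_1$. Since this count is bounded, it is definable.

If $v<v'$ are in $R_x$ and $b_x(v')<b_x(v)$, then $d_x(v)>d_x(v')$. Indeed, $d_x(v)$ counts $v'$ and everything counted by $d_x(v')$. Hence $b_x$ is strictly increasing on each set $R_{x,j}=\{v\in R_x:d_x(v)=j\}$, and so
$$|R_{x,j}\cap[0,v]|\le b_x(v)+1\qquad(v\in R_{x,j}).$$

Apply the claim to the family $R_{x,j}$ with $n=b_x(v)$, obtaining $k_2$ and $G_2$. Choose an infinite definable $D'\subseteq D_1$ that is $G_2$-thin, say with bound $c$. Put $G=\max(G_1,G_2)$.

Every $v\in C_x$ satisfies $v>G(b_x(v))$. So $v$ lies in some $R_{x,j}$ with $j\le K_1$, and in one of the $k_2+1$ intervals that the claim provides for that set. Thus $|C_x|\le(K_1+1)(k_2+1)c$. $\boxtimes$

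**Definition:** A *restriction* is a pair $\rho=(P,D)$ of disjoint definable sets with $D$ infinite. A set $A$ *obeys* $\rho$ if $P\subseteq A\subseteq P\cup D$. A restriction $(P',D')$ *refines* $\rho$ if $P\subseteq P'$ and $P'\cup D'\subseteq P\cup D$.

**Definition:** A query formula $\varphi(x)$ is *local* on $\rho$ if there is a definable family of sets $C_x$ of bounded size, called *supports*, with the following property. Any two sets that obey $\rho$ and agree on $C_x$ give $\varphi(x)$ the same truth value.

Locality is preserved by refinement and by Boolean combinations. It also gives a normal form. Let definable functions $f_1(x),\ldots,f_K(x)$ list $C_x$, padded with $0$. In $\varphi$, replace each $\mathcal A(\tau)$ by
$$\tau\in P\ \vee\ \bigvee_j(\tau=f_j(x)\wedge\eta_j=1),$$
and call the resulting $L$-formula $\delta(x,\vec\eta)$. If $A$ obeys $\rho$, then $P\cup(A\cap\{f_1(x),\ldots,f_K(x)\})$ obeys $\rho$ and agrees with $A$ on $C_x$. Hence
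$$A\models\varphi(x)\iff\delta\bigl(x,A(f_1(x)),\ldots,A(f_K(x))\bigr). \tag{2}$$

**Lemma 6.** Suppose $L$ has sparse sets and the gap property. Given a query formula $\varphi$ and a restriction $\rho$, one can effectively find a refinement of $\rho$ on which $\varphi$ is local, together with supports and a bound on their size.

**Proof:** Say that a formula has *width $m$* if it has the form
$$\exists y_1\cdots\exists y_m\ \delta(x,\vec y,A(y_1),\ldots,A(y_m)),$$
where $\delta$ is an $L$-formula, possibly with quantifiers of its own. We first prove the lemma for these formulas, by induction on $m$. Width $0$ is trivial. Finitely many formulas can always be treated by successive refinements.

*Step 1: width 1.* Let $\rho=(P,D)$. The witnesses $y\notin D$ contribute an $L$-formula, because $A(y)=P(y)$ for them. Split the other witnesses according to the value of $A(y)$. It then suffices to treat
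$$(\exists y\in B_x)\ A(y)=\epsilon,$$
where $\epsilon\in\{0,1\}$ and $B_x\subseteq D$ is a definable family.

Take $k,g$ from the gap property for $B_x$. Choose an infinite definable $g$-sparse $D'\subseteq D$, and refine $\rho$ by fixing $A(y)=\epsilon$ for all $y\in D\setminus D'$. If $B_x\not\subseteq D'$, the formula is now true, and the empty support will do. If $B_x\subseteq D'$, every consecutive pair in $B_x$ is a $g$-gap. Then $|B_x|\le k+1$, and $B_x$ is a support.

*Step 2: width $m\ge2$.* Either two witnesses coincide, or one witness is smaller than all the others. So the formula is a finite disjunction of formulas of width $m-1$ and formulas
$$\exists y\,[A(y)=\epsilon\wedge\chi(x,y)], \tag{3}$$
where
$$\chi(x,y)\ \equiv\ (\exists w_1,\ldots,w_{m-1}>y)\ \delta(x,y,\vec w,A(w_1),\ldots,A(w_{m-1})).$$
It remains to treat (3).

By induction, refine to $(P_1,D_1)$ so that $\chi$ is local, with supports $C_{x,y}$. We may delete from $C_{x,y}$ all elements that are at most $y$. To see this, let $A,A'$ obey $(P_1,D_1)$ and agree on the rest of $C_{x,y}$. The set that equals $A$ up to $y$ and $A'$ above $y$ also obeys $(P_1,D_1)$. It gives $\chi(x,y)$ the same value as $A$ by locality, and the same value as $A'$ by the form of $\chi$.

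List $C_{x,y}$ by definable functions $h_j(x,y)$, padded with $0$. Lemma 5 gives an infinite definable $D_2\subseteq D_1$, a gauge $G$, and sets $C_x$ of size at most $K$. Shrink $D_2$ so that it is also $G$-sparse, and pass to the restriction $(P_1,D_2)$.

If $y\in D_2$ and $v\in C_{x,y}\cap D_2$, then $v>y$. By sparseness $v>G(y)$, so $v\in C_x$. Thus $y\in D_2\wedge\chi(x,y)$ is local on $(P_1,D_2)$ with support $C_x$, *which does not depend on $y$*. By (2), this formula is equivalent to one of the form
$$\delta'\bigl(x,y,A(f_1(x)),\ldots,A(f_K(x))\bigr).$$

Now split (3) according to whether $y\in D_2$. For $y\notin D_2$ we can replace $A(y)$ by $P_1(y)$ and absorb the quantifier on $y$ into the $L$-formula. This part therefore has width $m-1$. The part with $y\in D_2$ is equivalent to
$$\bigvee_{\vec\eta\in\{0,1\}^K}\Bigl[\ \bigwedge_j A(f_j(x))=\eta_j\ \wedge\ \exists y\,\bigl(A(y)=\epsilon\wedge\delta'(x,y,\vec\eta)\bigr)\Bigr].$$
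This is a Boolean combination of local formulas and formulas of width 1. Finitely many further refinements make both parts local.

*Step 3: arbitrary formulas.* Use induction on $\varphi$. Atomic formulas are local, and the connectives preserve locality. If $\psi(x,y)$ has been made local, then by (2) the formula $\exists y\,\psi$ is equivalent on the current restriction to
$$\exists w_1\cdots\exists w_K\ \Bigl[\exists y\ \Bigl(\bigwedge_j w_j=f_j(x,y)\wedge\delta(x,y,A(w_1),\ldots,A(w_K))\Bigr)\Bigr].$$
This has width $K$, so Steps 1 and 2 apply.

The only choices made were the objects supplied by the gap property, by sparseness and by Lemma 5. In each case the required property is expressed by an $L$-sentence, so the objects can be found by search. $\boxtimes$

**Lemma 7.** If $L$ has sparse sets and the gap property, then $L$ has a decidable coding.

**Proof:** A query that is local on $(P,D)$ has a single finite support. Deleting that support from $D$ makes the truth value constant. So Lemma 6 lets us effectively refine any restriction to one on which a given query is constant. We combine these refinements by a fusion argument, as in Silver forcing. List the queries as $q_0,q_1,\ldots$.

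CONSTRUCTION

Start with $(P_0,D_0)=(\emptyset,\mathbb N)$. At stage $i$ we have a restriction $(P_i,D_i)$ and distinct points $e_0,\ldots,e_{i-1}$ outside $P_i\cup D_i$.

1) For $\sigma\in\{0,1\}^i$, let $E_\sigma=\{e_j:\sigma(j)=1\}$. Obtain $q_i^\sigma$ from $q_i$ by replacing each $\mathcal A(\tau)$ with $\mathcal A(\tau)\vee\tau\in E_\sigma$.
2) Refine $(P_i,D_i)$ to a restriction $(P_{i+1},D_i')$ on which all $2^i$ queries $q_i^\sigma$ are constant.
3) Let $e_i=\min D_i'$ and $D_{i+1}=D_i'\setminus\{e_i\}$.

END OF CONSTRUCTION

Put $A_X=\bigcup_iP_i\cup\{e_i:i\in X\}$ and $I_i=\{e_i\}$. No $e_i$ belongs to any $P_j$, so $e_i\in A_X$ iff $i\in X$.

If $\sigma$ consists of the first $i$ bits of $X$, then $A_X\setminus E_\sigma$ obeys $(P_{i+1},D_i')$. So $q_i$ has the same truth value on $A_X$ as on the definable set $P_{i+1}\cup E_\sigma$. That value is computable from $i$ and $\sigma$. $\boxtimes$

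The remaining case is related to the theorem of Pillay and Steinhorn that $(\mathbb N,<)$ has no proper o-minimal expansion [14]. We need uniformity in parameters from outside the minimal set, so we argue directly. Step 3 below is the familiar way of bounding quantifiers in a structure with a new predicate; compare [4].

**Lemma 8.** If $L$ has thin sets, the gap property and a minimal set $D$, then $L$ has a decidable coding.

**Proof:** Write $D=\{d_0<d_1<\cdots\}$. Infinite definable subsets of $D$ are cofinite in $D$. So $D$ itself is $g$-thin for every gauge $g$, by Lemma 4, and Lemma 5 holds with $D'=D$.

*Step 1: the members of a definable family $B_x\subseteq D$ are unions of boundedly many intervals of $D$.*

It suffices to bound the size of $E_x=\{d_i\in B_x:d_{i+1}\notin B_x\}$. Take $k,g$ from the gap property for $E_x$. Call a nonempty set $E_x\cap[u,v]$ a *run* if it has no $g$-gap. The runs form a definable tree in which every node has finitely many children.

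Suppose infinitely many runs begin at the same point $u$. Call a run *live* if it has infinitely many extensions in this tree. Then $\{u\}$ is live, and every live run has a live child. Consider the path from $\{u\}$ that always takes the live child with the least new element. This path is definable, since a run beginning at $u$ lies on it iff it makes that choice after each of its proper nonempty initial segments. Its union is an infinite definable subset of $D$ that contains no two consecutive elements of $D$. This contradicts minimality.

So only finitely many runs begin at each $u$. The largest element of such a run is a definable function of $u$, and is bounded by a gauge $g'$. As $D$ is $g'$-thin, runs have bounded size. The $g$-gaps cut each $E_x$ into at most $k+1$ pieces, and the finite nonempty initial segments of a piece are runs. Hence $|E_x|$ is bounded.

*Step 2: for every $L$-formula $\theta(x,y_1,\ldots,y_m)$ there is a formula $\theta^*$ of the structure $(D,<)$ such that*
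$$\forall x\ (\exists\vec z\in D)\ (\forall\vec y\in D)\ [\theta(x,\vec y)\leftrightarrow\theta^*(\vec z,\vec y)]. \tag{4}$$

The formulas with this property are closed under Boolean combinations. We use induction on $m$. For $m=0$, take $\theta^*$ to be $z_1=z_2$. For $m\ge1$, splitting into cases lets us assume that $\theta$ implies that $y=y_1$ is the least of the $y_i$. Write $\vec w$ for the others.

Apply the induction hypothesis with $y$ as an extra parameter, and choose least witnesses. We get a formula $\theta_0$ of $(D,<)$ and definable functions $h_j(x,y)\in D$ such that
$$\theta(x,y,\vec w)\leftrightarrow\theta_0(\vec h(x,y),\vec w)\qquad(\vec w\in D).$$

The *$e$-pattern* of a tuple from $D$ records, for each two entries $d_i,d_j$, the difference $i-j$ if $|i-j|\le e$, and otherwise only its sign. By quantifier elimination for $(\mathbb N,0,S,<)$, there is an $e$ such that $\theta_0(\vec z,\vec w)$ depends only on the $e$-pattern of $(d_0,\vec z,\vec w)$.

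By Lemma 5 and thinness, there are a constant $c$ and a definable family $C_x\subseteq D$ of bounded size with the following property. For $y\in D$, each $h_j(x,y)$ is in $C_x$, or is below $y$, or is at most $c$ steps above $y$ in $D$. List $C_x$ as a tuple $\vec c_x$ of fixed length, padded with $d_0$.

Fix $x$ and $y\in D$. Among tuples $\vec w\ge y$ from $D$, the $(e+c)$-pattern of $(\vec c_x,y,\vec w)$ determines the $e$-pattern of $(d_0,\vec h(x,y),\vec w)$. Indeed, an entry of $\vec w$ within $e+c$ steps of $y$ is determined exactly. Any other entry is more than $e$ steps above $d_0$ and above every $h_j(x,y)\notin C_x$.

Hence, on $D$, the formula $\theta(x,y,\vec w)$ is equivalent to
$$\bigvee_\pi\ [(\vec c_x,y,\vec w)\text{ has pattern }\pi\ \wedge\ y\in B_{x,\pi}].$$
Here $\pi$ ranges over the finitely many $(e+c)$-patterns with $\vec w\ge y$. The set $B_{x,\pi}$ consists of those $y\in D$ for which some $\vec w$ realizes $\pi$ and satisfies $\theta$. By Step 1, the sets $B_{x,\pi}$ are defined in $(D,<)$ by a fixed formula with parameters. This proves (4). Since (4) is an $L$-sentence, $\theta^*$ can be found by search.

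*Step 3: translating queries about subsets of $D$.*

We claim that, for $A\subseteq D$, every query formula is effectively equivalent to one of the form
$$(Q_1y_1\in D)\cdots(Q_my_m\in D)\ \beta,$$
where $\beta$ is a Boolean combination of the atoms $\mathcal A(y_i)$ and of $L$-formulas $\theta_j(x,\vec y)$.

The atom $\mathcal A(\tau)$ is equivalent to $(\exists y\in D)[y=\tau\wedge\mathcal A(y)]$. The connectives are handled by the prenex rules. To apply $\exists u$, where $u$ is one of the variables of $x$, take the formulas $\theta_j^*$ of Step 2 with a combined tuple $\vec z$ of parameters. Let $\beta^*$ be $\beta$ with each $\theta_j$ replaced by $\theta_j^*$. Then $\exists u\,(\vec Q\vec y\in D)\,\beta$ is equivalent to
$$(\exists\vec z\in D)\Bigl[\Bigl(\exists u\,(\forall\vec y\in D)\bigwedge_j(\theta_j\leftrightarrow\theta_j^*)\Bigr)\wedge(\vec Q\vec y\in D)\,\beta^*\Bigr].$$
The first conjunct is an $L$-formula, so the claim follows.

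For a query, use Step 2 once more to replace each $\theta_j(\vec y)$ by a formula of $(D,<)$ with specific parameters, found by search. This effectively turns any query $q$ into a query $q^*$ in $[<]$ such that, for all $B\subseteq\mathbb N$,
$$\{d_i:i\in B\}\models q\iff B\models q^*.$$
By the Note after Lemma 3, $[<]$ has a decidable coding. Its image under the recursive map $i\mapsto d_i$ is a decidable coding for $L$. $\boxtimes$

**Proof of Theorem 1:** If there is a definable branching tree, apply Lemma 3. Otherwise $L$ has the gap property, by Lemma 2. By Lemma 4, one of Lemmas 7 and 8 then applies. $\boxtimes$

A decidable coding solves the selection problem of [9].

**Corollary 9.** Suppose $L$ has a decidable coding. Given a query $q$, one can effectively choose one of $q$ and $\neg q$ that is true of uncountably many sets.

**Proof:** Compute $n$ and the table for $q$, and choose according to the entry for $0^n$. The chosen query holds of $A_X$ for every $X$ that begins with $0^n$, and these sets are distinct. $\boxtimes$

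## 3) REC ∉ QEX[L]

We prove the result for a more generous criterion, which combines behaviorally correct inference and anomalies [5] with teams [15].

**Definition:** A class is in $[1,n]\mathrm{QBC}^a[L]$ if there are $n$ QIMs with the following property. On each target in the class, at least one of them eventually guesses only programs that are wrong or undefined on at most $a$ arguments. A machine is regarded as repeating its current guess until it makes a new one.

**Theorem 10.** Suppose $L$ has a decidable coding. (By Theorem 1, this holds if $L$ is decidable, contains $<$, and has thin sets.) Then $RECSET\notin[1,n]\mathrm{QBC}^a[L]$ for all $n\ge1$ and $a\in\mathbb N$. In particular, neither $RECSET$ nor $REC$ is in $\mathrm{QEX}[L]$.

**Proof:** If $X$ is recursive then so is $A_X$, as the tables for the queries $\mathcal A(0),\mathcal A(1),\ldots$ show.

For a program $e$, let $e'$ be the program that, on input $i$, runs $e$ on all of $I_i$. It outputs $1$ if some result is $1$, and $0$ otherwise. The sets $I_i$ are disjoint. So if $e$ computes $A_X$ with at most $a$ errors, then $e'$ computes $X$ with at most $a$ errors.

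Given a QIM $M$, define a passive learner $M'$. On a binary string $\sigma$, it runs $M$ for $|\sigma|$ steps and answers queries from the tables. It stops early if a table needs more than $|\sigma|$ bits. It outputs $e'$ for the latest guess $e$ of $M$, or a nowhere defined program if there is none. Along the initial segments of $X$, this simulation advances through the whole computation of $M$ on $A_X$.

Thus a team of QIMs that succeeds on $RECSET$ yields a passive team $M_1',\ldots,M_n'$ that succeeds on $RECSET$. The classical diagonal argument [5,11,15] rules this out, as follows.

Call $\sigma$ *fatal for $j$* if there is no string $\tau$ extending $\sigma$ such that the program $M_j'(\tau)$ halts on $a+1$ arguments that are at least $|\tau|$. In that case $M_j'$ fails on every set extending $\sigma$, and all extensions of $\sigma$ are fatal for $j$. Fix a $\sigma$ that is fatal for as many $j$ as possible. If it is fatal for all $j$, the team fails on $\sigma0^\infty$.

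Otherwise, cycle through the remaining $j$, starting from $\sigma$. No extension of $\sigma$ is fatal for such a $j$. So a search finds an extension $\tau$ of the current string and $a+1$ arguments as above. Extend $\tau$ so as to contradict $M_j'(\tau)$ on all of them. The limit is a recursive set on which each remaining learner infinitely often makes more than $a$ errors. The whole team fails on this set.

Finally, a query about a $0$-$1$ valued function translates effectively into a query about the corresponding set. So the result for $REC$ follows. $\boxtimes$

An oracle $Z$ is *high* if $\emptyset''\le_T Z'$. Adleman and Blum [1] proved that a passive learner with oracle $Z$ can infer $REC$ iff $Z$ is high. Stephan [19] showed that queries using successor, order or addition do not change this. The same is true of all our languages.

**Corollary 11.** Suppose $L$ has a decidable coding. Then some QIM with oracle $Z$ and queries in $L$ infers $RECSET$ iff $Z$ is high.

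**Proof:** The passage from $M$ to $M'$ relativizes and preserves convergence of guesses. A passive learner for $RECSET$ gives one for $REC$, by coding functions by their graphs. So $Z$ must be high. Conversely, a QIM can simulate a passive learner by asking membership queries. $\boxtimes$

## 4) REC ∉ QEX[+,<,…]

In the presence of addition, the hypothesis on thin sets can be replaced by a bound on growth alone. We use a theorem of Michaux and Villemaire [12]; see also [13].

**Proposition 12.** If $R\subseteq\mathbb N^d$ is not definable in $[+,<]$, then $[+,<,R]$ defines an infinite subset of $\mathbb N$ whose consecutive differences are unbounded.

**Theorem 13.** Let $L$ be a decidable language containing $+$ and $<$ in which no definable function $f$ satisfies $f(n)/n\to\infty$. Then $L$ has a decidable coding. Hence $REC\notin\mathrm{QEX}[L]$, and the conclusions of Corollary 9, Theorem 10 and Corollary 11 hold for $L$.

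**Proof:** Suppose first that every symbol of $L$ is definable in $[+,<]$. The definitions can be found by search, so queries in $L$ translate effectively into queries in $[+,<]$. The Note after Lemma 3 then gives a decidable coding.

Otherwise we show that $L$ has thin sets. By hypothesis, for each definable $f$ there is an integer $C\geq 1$ with $f(n)\le Cn$ for infinitely many $n$.

Proposition 12 gives an infinite definable set $E$ with unbounded consecutive differences. For $e\in E$, write $e^+$ for its successor in $E$. Let $\gamma(n)$ be the least $e\in E$ with $e^+-e\ge n$. This function is definable and tends to infinity. Choose $C$ with $\gamma(n)\le Cn$ infinitely often. Then the definable set
$$P=\{e\in E: 0<e\le C(e^+-e)\}$$
is infinite. Any two elements $p<p'$ of $P$ satisfy $p'\ge(1+1/C)p$.

Now let $g$ be a gauge. Apply the growth hypothesis to $n\mapsto g(\min\{p\in P:p\ge n\})$. We obtain an integer $C'$ such that the definable set
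$$D=\{p\in P:g(p)\le C'p\}$$
is infinite. If $p$ is the least element of $D\cap[u,g(u)]$, then $g(u)\le g(p)\le C'p$. Hence
$$|D\cap[u,g(u)]|\le|P\cap[p,C'p]|\le1+\frac{\log C'}{\log(1+1/C)}.$$
So $D$ is $g$-thin, and Theorem 1 applies. $\boxtimes$

Functions definable in $[+,<,\mathrm{POW}_a]$ have graphs recognized by finite automata in base $a$ [3]. By the pumping lemma they add only boundedly many digits, so they are $O(n)$. Thus Theorem 13 contains the main theorem of [9] and its extension to $[+,<,\mathrm{POW}_a]$ in [8].

**Note:** Theorem 1 also applies at faster rates of growth. A decidable language containing $<$ has thin sets, and so cannot be used to infer $REC$, in each of the following cases.

1) It defines $\{2^{2^n}:n\in\mathbb N\}$, and each definable function is bounded by a polynomial.
2) It defines $\{2,2^2,2^{2^2},\ldots\}$, and each definable function is bounded by a finite iterate of $n\mapsto 2^n$.

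In each case the displayed set is $g$-thin for every gauge $g$.

## 5) Open questions

We do not know whether the growth hypothesis can be removed from Theorem 13, or the hypothesis on thin sets from Theorem 1. Lemma 3 uses neither hypothesis, so it covers every decidable extension of Büchi arithmetic. If $L$ is decidable, contains $<$, and satisfies $REC\in\mathrm{QEX}[L]$, then every decidable extension of $L$ must have the gap property and must fail to have thin sets.

In [9] it is also shown that the primitive recursive sets cannot be inferred in $[+,<]$ with a bounded number of mind changes. Our searches come with no primitive recursive bound. Does that result extend to those languages of Theorem 13 whose decision procedures are primitive recursive?
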